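# False Equilibria of the Shuffled IRAS Algorithm Persist up to Super-Polynomial Signal-to-Noise Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Identifying Regulation with Adversarial Surrogates (IRAS) algorithm looks for a first integral by comparing noisy measurements with a reweighted surrogate. For a Gaussian surrogate, Teichner, Meir and Margaliot gave conditions, depending on the signal-to-noise ratio (SNR), for local convergence to a linear first integral. We ask how far such guarantees extend to the original surrogate of IRAS, which shuffles each coordinate separately. We assume linear candidates, a bounded signal, Gaussian noise, exact distributions and exact minimization. No condition on the SNR alone suffices: in a planar example, as the SNR grows, initial conditions arbitrarily close to the first integral lead to a function that is not conserved. If the density of every measured coordinate is at most $K$, then in every dimension $n\ge2$ a false attracting equilibrium can still exist at an SNR of $\exp(c\log^2K)$. Conversely, in the plane, for a fixed first integral involving both coordinates, an SNR of $\exp(C\log^{600}K)$ forces every equilibrium to be close to it. The lower bound uses Behrend's progression-free sets, and the upper bound uses the corners theorem.

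***Index terms:*** first integrals, surrogate data, Rayleigh quotient, learning algorithms, arithmetic progressions.

## I. INTRODUCTION

A first integral of a dynamical system is a function of the state that does not change along trajectories. When the equations of the system are unknown, it has to be learned from measurements, and several machine learning algorithms do this [1], [2]. Any such algorithm must avoid functions that are nearly constant on the data for trivial reasons.

IRAS [3] avoids them by using a *surrogate* data set. The time order of each measured coordinate is shuffled separately (see also [4, Sec. 2.2]). This keeps the distribution of every coordinate and destroys the relations between them. The algorithm seeks a function that varies little on the data and much on the surrogate, while an adversary reweights the surrogate to hide the current candidate.

The closest earlier work, and the only convergence analysis of IRAS known to us, is by Teichner, Meir and Margaliot [5]. They considered Gaussian data with a linear first integral, and used an isotropic Gaussian surrogate in place of the shuffled one. They showed that IRAS is then a self-consistent-field (SCF) iteration, and proved local convergence to the first integral under explicit inequalities between the variances of the signal, the noise and the surrogate. General results on SCF iterations [6] determine when an equilibrium attracts, but not whether it is a first integral.

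It is natural to expect that with the shuffled surrogate, too, a large SNR guarantees a correct answer. Here, we show that this is false, and quantify what is needed instead. As in [5], we study linear candidates, exact distributions and exact minimization. Let $K$ bound the probability density function (PDF) of each measured coordinate.

1. In the plane, at arbitrarily large SNR, IRAS can move away from the first integral and converge to a vector at an angle of about $12.5^\circ$ from it (Thm. 1).
2. In every dimension $n\geq 2$, such a false attracting equilibrium can exist at an SNR of $\exp(c\log^2K)$. For every fixed $p$, it can exist at an SNR above $K^p$ with a basin of attraction whose radius does not shrink with the noise (Thm. 2).
3. In the plane, for a fixed first integral involving both coordinates, an SNR that is quasi-polynomial in $K$ excludes false equilibria (Thm. 3). Any upper bound of this form implies a bound in Roth's theorem on three-term arithmetic progressions (Corollary 1).

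The reason for the failure is arithmetic. If the values visited by the system contain no progression, then the adversary undoes the shuffle at every scale above the noise. The algorithm sees only the fine structure of the data, where the SNR is of order one.

We use Behrend's construction [7], and Cantor sets with progression-free digits as in Fraser, Shmerkin and Yavicoli [8] and Saito [9]. The upper bound relies on the corners theorem of Jaber, Liu, Lovett, Ostuni and Sawhney [10] and on the averaging argument of Varnavides [11]. To the best of our knowledge, these tools have not been connected to IRAS before.

We write $A'$ for the transpose of $A$, and $A[h]:=h'Ah$. The vectors $e^i$ form the standard basis, and $1_k\in\mathbb R^k$ is the vector of ones. Norms are Euclidean or spectral, and $\angle(\theta,v)$ is the angle between the lines spanned by $\theta$ and $v$. Unless stated otherwise, $c,C$ are positive constants that depend only on the dimension and may change from line to line.

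Section II recalls the algorithm, and Section III states the model and the results. Section IV realizes the planar example in a model from systems biology, and Section V concludes. The proofs are in the Appendix.

## II. IRAS ALGORITHM

Let the measurement $z\in\mathbb R^n$ have PDF $f_z$ and covariance matrix $\Sigma$. The candidates are the functions $\theta'z$, with $\theta\neq0$ defined up to scaling. Shuffling each coordinate of a long time-series gives a surrogate $\bar z$ with PDF
$$f_{\bar z}(q)=\prod_{i=1}^n f_{z_i}(q_i).\tag{1}$$
Let $f_z^\theta$ and $f_{\bar z}^\theta$ be the PDFs of $\theta'z$ and $\theta'\bar z$. Given $\theta=\theta^{i-1}$, iteration $i$ has two steps [3], [5].

**Step 1.** Replace $\bar z$ by a random vector $\tilde z$ with PDF
$$f_{\tilde z}(q;\theta)=f_{\bar z}(q)\,\frac{f_z^\theta(\theta'q)}{f_{\bar z}^\theta(\theta'q)}.\tag{2}$$
Thus $\theta'\tilde z$ and $\theta'z$ have the same law. Let $\tilde\Sigma(\theta)$ be the covariance matrix of $\tilde z$.

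**Step 2.** Choose
$$\theta^i\in\operatorname*{argmin}_{h\ne0}\ \frac{\Sigma[h]}{\tilde\Sigma(\theta^{i-1})[h]}.\tag{3}$$

A vector $\theta$ is an *equilibrium* if it is a minimizer in (3) for $\theta^{i-1}=\theta$. Along the orbits described in Thms. 1 and 2 the minimizer is unique up to scaling. Thm. 3 holds for any choice of minimizer. From here on, IRAS refers to (1)–(3).

## III. MAIN RESULTS

### A. The model

Fix $v\in\mathbb R^n\setminus\{0\}$, $n\ge2$, and let $H:=\{x\mid v'x=0\}$. A *signal* is a random vector $x\in H$ with $\|x\|\le1$, so $v'x$ is a linear first integral. We observe
$$z=x+\sigma\eta,\qquad \eta\sim\mathcal N(0,I_n),\quad\sigma\in(0,1),$$
with $\eta$ independent of $x$. Define
$$\mathrm{SNR}:=\min_{h\in H,\ \|h\|=1}\frac{\operatorname{var}(h'x)}{\sigma^2},\qquad K(z):=\max_i\ \sup_t f_{z_i}(t).$$
A large SNR thus also means that there is no second linear first integral.

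The lower bounds use one pair of vectors. Let $k:=n-1$, and for $r\in\mathbb R^k$ put
$$\theta(r):=\begin{bmatrix}2& r'/\sqrt k\end{bmatrix}',\qquad v:=\theta(\tfrac12 1_k),\qquad w:=\theta(1_k).\tag{4}$$
Then $\angle(w,v)=\arctan(2/9)\approx12.5^\circ$. We write the iterates as $\theta^i=\theta(r^i)$.

Our examples are built from finitely many *cells*. Cell $a$ has a probability $p_a\ge\sigma^2$, a center $m^a\in H$ with $\|m^a\|\le1/2$, and a matrix $W_a\succeq0$ with range in $H$ and $\|W_a\|\le50n$. The associated *cell signal* is the mixture
$$x^0\sim\sum_a p_a\,\mathcal N(m^a,\sigma^2W_a),$$
conditioned on $\|x^0\|\le1$.

### B. Analysis

Define
$$G(\theta):=\sigma^{-2}\big(\Sigma-\tilde\Sigma(\theta)\big).$$
The ratio in (3) equals $(1-\sigma^2G[h]/\Sigma[h])^{-1}$, so Step 2 minimizes $G(\theta^{i-1})[h]/\Sigma[h]$.

Let $D_a$ be the diagonal part of $I_n+W_a$, and $U_a$ its off-diagonal part. Put
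$$G_a(\theta)[h]:=U_a[h]-U_a[\theta]\left(\frac{h'D_a\theta}{\theta'D_a\theta}\right)^2,\qquad G_0(\theta):=\sum_ap_aG_a(\theta).\tag{5}$$
Note that $G_0$ does not involve the centers. The first result gives a condition under which the centers also disappear from $G$. Let $L:=\sqrt{\log(1/\sigma)}$.

**Lemma 1.** *There are $\kappa\geq1$ and $\sigma_0>0$, depending only on $n$, such that the following holds for every cell signal with $\sigma\le\sigma_0$. Suppose that $1\le\|\theta\|\le3$ and*
$$\Big|\sum_{i=1}^n\theta_i\,(m_i^{a_i}-m_i^{a_0})\Big|\ge\kappa\sigma L\tag{6}$$
*whenever the cells $a_0,\dots,a_n$ are not all the same. Then $G-G_0$ and its first derivatives are at most $C\sigma^2$ in norm at $\theta$.*

We now choose the shapes of the cells. Every cell has a *type* $(j,\omega)$, with $j\in\{1,\dots,k\}$ and $\omega\in\{11/4,\,1/44\}$, and
$$W_a=\omega\,d^j(d^j)',\qquad d^j:=e^1-4\sqrt k\,e^{j+1}\in H.\tag{7}$$
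The cells of type $(j,\omega)$ have total probability $\pi_\omega/k$, where $\pi_{11/4}:=1/122$ and $\pi_{1/44}:=121/122$.

**Lemma 2.** *For this choice,*
$$G_0(\theta(r))[\theta(r+\delta)]=\frac{22}{61k}\big(2\Phi(r)'\delta+M(r)[\delta]\big)\tag{8}$$
*for all $r,\delta\in\mathbb R^k$, where $\Phi$ and $M$ are smooth and depend only on $n$. Furthermore, $\Phi(1_k)=0$ and $M(1_k)\succ0$. If $\partial\Phi$ is the Jacobian of $\Phi$, then*
$$J:=I_k-M(1_k)^{-1}\partial\Phi(1_k)$$
*is symmetric, with eigenvalue $-1/5$ on $1_k$ and $-39/122$ on its orthogonal complement.*

Two cells already suffice to mislead the algorithm. Recall that for $n=2$ the first integral corresponds to $r=1/2$.

**Theorem 1.** *Let $n=2$, with $v$ as in (4). Take two cells as in (7), with centers $d^1/10$ and $-d^1/10$. Fix any $r_0\in(1/2,\,0.9]$. For all sufficiently small $\sigma$ we have $\mathrm{SNR}\ge c\sigma^{-2}$, and IRAS converges from every $r^0\in[r_0,\,1.1]$ to an equilibrium $r^*=1+O(\sigma^2)$.*

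**Remark 1.** The limit is not even approximately conserved: the variance of $\theta(r^*)'z$ stays bounded away from zero as $\sigma\to0$. The estimation problem itself is easy, since $v$ is the eigenvector of $\Sigma$ with the smallest eigenvalue. The failure is due to the surrogate. With a Gaussian surrogate, $\tilde\Sigma(\theta)$ depends on the data only through $\Sigma$, so after rescaling the local convergence result [5, Prop. 5] applies to these same data.

In Thm. 1 the data form two narrow clusters, and $K(z)$ is of order $1/\sigma$. One may hope that a weak bound such as $K(z)\le\sigma^{-0.01}$ restores correctness. The next result shows that no bound of this form does.

**Theorem 2.** *Fix $n\ge2$, with $v$ as in (4). There are $c,C,\rho_0>0$, depending only on $n$, such that for any $0<\sigma\le\rho\le\rho_0$ there is a signal with*
$$\mathrm{SNR}\ge c\,\sigma^{-2},\qquad K(z)\le\sigma^{-C/\sqrt{\log(1/\rho)}},\tag{9}$$
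*for which IRAS has an equilibrium $r^*$ with $\|r^*-1_k\|\le C\sigma^2$. Moreover, if $\|r^0-1_k\|\le\rho$ then*
$$\|r^i-r^*\|\le2^{-i}\|r^0-r^*\|\quad\text{for all }i.$$

**Remark 2.** Given $p$, fix $\rho$ small enough and let $\sigma\to0$. Then $\mathrm{SNR}\ge K(z)^p$, and the false basin contains a fixed ball. Taking instead $\rho=\sigma$ gives $\mathrm{SNR}\ge\exp(c\log^2K(z))$. The proof shows that the IRAS map $F$ is a contraction of the ball. Hence the damped update $r\mapsto r+\gamma(F(r)-r)$, with $\gamma\in(0,1]$, has the same false limit.

We turn to the converse. It requires a count of three-point patterns that is uniform in their real coefficients. We write $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$.

**Lemma 3.** *Let $K\ge2$ and $\alpha,\beta\in[-1,1]$, and let $E\subseteq[-2,2]$ be measurable with $|E|\ge1/(3K)$. Define*
$$\psi(t):=\big|\{s\mid s,\ s+\beta t,\ s-\alpha t\in E\}\big|.$$
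*Then $\int\psi(t)\,dt\ge\exp(-C\log^{600}K)$, with $C$ absolute.*

The next result holds for every planar signal.

**Theorem 3.** *Let $n=2$, and let $v$ be any unit vector with $\nu:=|v_1v_2|>0$. Suppose that $K(z)\le K$, with $K\ge2$. Put $\Lambda:=\exp(C\log^{600}K)$, where $C$ is a large absolute constant. Then*
$$\sin\angle(\theta^{i-1},v)\ge\Lambda\sigma/\nu\quad\Longrightarrow\quad\sin^2\angle(\theta^i,v)\le2/\mathrm{SNR}.$$
*Furthermore, every equilibrium, and at least one of any two consecutive iterates, satisfies $\sin\angle(\theta,v)<\Lambda\sigma/\nu$.*

To compare the bounds, let $n=2$ with $v$ as in (4). Define $S(K)$ as the supremum of the SNR over all signals and noise levels for which $K(z)\le K$ and IRAS has an equilibrium at an angle of at least $10^\circ$ from $v$. Let $R_3(N)$ be the largest size of a subset of $\{1,\dots,N\}$ with no non-trivial three-term progression.

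**Corollary 1.** *For all large $K$,*
$$\exp(c\log^2K)\le S(K)\le\exp(C\log^{600}K).$$
*Moreover, if $S(K)\le\exp(O(\log^pK))$ for some $p>0$, then $R_3(N)\le N\exp(-\Omega(\log^{1/p}N))$.*

**Remark 3.** An upper bound with $p=2$ would therefore show that Behrend's construction is optimal up to the constant in the exponent. To our knowledge this is open. See [12], [13] for upper bounds on $R_3(N)$.

## IV. AN APPLICATION

The ribosome flow model on a ring [14] was used in [5] to illustrate IRAS. With two sites, it reads
$$\dot y_1=-\dot y_2=\lambda_2y_2(1-y_1)-\lambda_1y_1(1-y_2),$$
so the total density $y_1+y_2$ is conserved. We allow the rate $\lambda_2$ to depend on time.

Write the signal of Thm. 1 as $Xd^1$. The variable $X$ has a smooth positive PDF on the interval $|X|\le1/\sqrt{17}$, so its quantile function $X(t)$, $t\in[0,1]$, is smooth and increasing. Put
$$y_1=\tfrac12+X(t),\qquad y_2=\tfrac12-X(t),\qquad\lambda_1=1,\qquad\lambda_2(t)=\frac{\dot y_1+y_1^2}{y_2^2}>0.$$
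This is a trajectory of the model. It lingers near one state, and then switches to another.

Suppose that it is sampled uniformly in time, and that the two sensors have Gaussian noise with standard deviations $\sigma$ and $\sigma/4$. IRAS commutes with shifting and rescaling individual coordinates. We are thus in the setting of Thm. 1, with $\theta(r)$ representing the function $y_1+2ry_2$.

Start from the almost correct guess $y_1+1.1\,y_2$. As $\sigma\to0$, the iterates are given by (13) below, and the coefficient of $y_2$ evolves as
$$1.10,\quad1.20,\quad1.37,\quad1.64,\quad1.93,\quad2.01,\quad2.00,$$
to two decimals. The error at first nearly doubles in each iteration. The algorithm then settles on $y_1+2y_2$, which is not conserved.

## V. DISCUSSION

The SNR conditions of [5] have no analogue for the shuffled surrogate that is valid for all bounded signals. Adding a density bound does not give a polynomial condition in any dimension. In the plane it gives a quasi-polynomial one, and this is optimal up to the power of the logarithm. The construction also shows that the adversarial step, introduced to remove trivial solutions, can remove the large-scale evidence for the true one.

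Several questions remain. Our upper bound is limited to $n=2$. Our examples use a first integral whose coefficients are unequal when the noise is isotropic, and we have not treated equal coefficients. Finally, implementations of IRAS estimate the weights in (2) from finitely many samples, and it would be useful to know whether a deliberately coarse estimate gives better guarantees.

## APPENDIX: PROOFS

We begin with two observations. First, let $\|\theta\|=1$ and $\Pi:=I_n-\theta\theta'$, and let $\bar\mu$ be the product of the marginal laws of $x$. By (2), $\tilde z$ is obtained by drawing $T$ with the law of $\theta'z$ and then drawing $\bar z$ conditioned on $\theta'\bar z=T$. The noise components along $\theta$ and orthogonal to it are independent, so in law
$$\tilde z=T\theta+\Pi(y+\sigma\tilde\eta).\tag{10}$$
Here $\tilde\eta\sim\mathcal N(0,I_n)$ is independent of $(T,y)$, and given $T=t$ the law of $y$ is proportional to
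$$\exp\big(-(t-\theta'y)^2/(2\sigma^2)\big)\,\bar\mu(dy).\tag{11}$$

Second, fix $\lambda>0$. Consider the pairs $(G,\Sigma)$ of symmetric matrices for which $G+\lambda\Sigma\succ0$ and $\Sigma[h]/(G+\lambda\Sigma)[h]$ has a unique maximizer up to scaling, of the form $\theta(r)$. Write $r=\mathcal R(G,\Sigma)$. The maximizer is an eigenvector for a simple eigenvalue of a definite pencil, so $\mathcal R$ is an analytic function on an open set. If $\Sigma\succeq0$, this vector minimizes $G[h]/\Sigma[h]$ over $\Sigma[h]>0$. Thus, wherever it is defined, $F(r):=\mathcal R(G(\theta(r)),\Sigma)$ is the IRAS map.

*Proof of Lemma 1.* Both $G$ and $G_0$ are invariant under scaling of $\theta$. We first show that
$$\|G(\theta)-G_0(\theta)\|\le C\sigma^{10}\tag{12}$$
for every unit vector $\theta$ that satisfies (6) with $\kappa/4$ in place of $\kappa$.

Suppose for a moment that the signal is the single Gaussian $\mathcal N(m^a,\sigma^2W_a)$. Then $\bar z\sim\mathcal N(m^a,\sigma^2D_a)$. By Gaussian conditioning, as in [5, Prop. 2], $\tilde z$ is Gaussian with mean $m^a$ and covariance matrix
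$$\sigma^2\left(D_a+U_a[\theta]\,\frac{D_a\theta\theta'D_a}{(\theta'D_a\theta)^2}\right).$$
Call this vector $\tilde z^a$. Its covariance matrix equals $\sigma^2(I_n+W_a-G_a(\theta))$. Let $\tilde z^0$ be the mixture of the $\tilde z^a$ with weights $p_a$, and let $z^0:=x^0+\sigma\eta$. These two mixtures have the same component means, so
$$\operatorname{cov}(z^0)-\operatorname{cov}(\tilde z^0)=\sigma^2G_0(\theta).$$

The laws of $x$ and $x^0$ differ by at most $Ce^{-c/\sigma^2}$ in total variation. The same holds for $\bar\mu$ and the product $\bar\mu^0$ of the marginals of $x^0$. Choose $C_1=C_1(n)$ such that, given cell $a$, we have $|\theta'z^0-\theta'm^a|\le C_1\sigma L$ with probability at least $1-\sigma^{24}$. Fix $a$, and fix $t$ with $|t-\theta'm^a|\le C_1\sigma L$.

The measure $\bar\mu^0$ is a mixture of Gaussians indexed by $(a_1,\dots,a_n)$, with weights $\prod_i p_{a_i}$ and means $(m_i^{a_i})_{i=1}^n$. Under each component, $\theta'y$ has mean $\bar t=\sum_i\theta_im_i^{a_i}$ and variance $s\sigma^2$, for some $s\in[0,50n]$. The exponential factor in (11) has integral
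$$(1+s)^{-1/2}\exp\left(-\frac{(t-\bar t)^2}{2\sigma^2(1+s)}\right)$$
against this component. Since $p_a\ge\sigma^2$, the component $(a,\dots,a)$ contributes mass at least $c\sigma^{2n+C_1^2/2}$. For every other component, (6) gives $|t-\bar t|\ge(\kappa/4-C_1)\sigma L$. Together they contribute at most $\sigma^{c(\kappa/4-C_1)^2}$. Replacing $\bar\mu^0$ by $\bar\mu$ changes the measure (11) by at most $Ce^{-c/\sigma^2}$.

Therefore, for $\kappa$ large and $\sigma$ small, the normalized law (11) is within $C\sigma^{24}$ in total variation of the corresponding law for cell $a$ alone. By (10), $\tilde z$ and $\tilde z^0$ are within $C\sigma^{24}$ in total variation. Both have fourth moments bounded by $C$. By the Cauchy–Schwarz inequality, their covariance matrices differ by at most $C\sigma^{12}$. The same is true for $z$ and $z^0$, and (12) follows.

Next, write $T=\theta'x+\sigma\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $x$. By (10), every first or second moment of $\tilde z$ has the form $\mathbb E_{x,\xi}\langle P\rangle$. Here $P$ is a polynomial in $\theta,x,y,\xi,\sigma$, and $\langle\cdot\rangle$ is the average over $y$ under the normalization of $e^{-Q}\bar\mu(dy)$, where
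$$Q:=\tfrac12\big(\xi+\theta'(x-y)/\sigma\big)^2.$$
Since $x$ and $y$ are bounded, the first two derivatives of $Q$ in $\theta$ are at most $C(1+|\xi|)\sigma^{-2}$. Applying the identity
$$\partial\langle P\rangle=\langle\partial P\rangle-\langle P\,\partial Q\rangle+\langle P\rangle\langle\partial Q\rangle$$
twice shows that the second derivatives of $\tilde\Sigma$ are at most $C\sigma^{-4}$. Hence those of $G-G_0$ are at most $C\sigma^{-6}$.

Now let $\theta$ be as in the lemma. For small $\sigma$, every vector within $\sigma^8$ of $\theta$ satisfies, after normalization, (6) with $\kappa/4$. Thus (12) holds on this ball. Taylor's formula with step $\sigma^8$ bounds the first derivatives of $G-G_0$ at $\theta$ by $C(\sigma^{10}\sigma^{-8}+\sigma^{8}\sigma^{-6})\le C\sigma^2$. ∎

*Proof of Lemma 2.* For a cell of type $(j,\omega)$ we have $U_a[\theta(r)]=-16\omega r_j$ and
$$\theta(\hat r)'D_a\theta(r)=4(1+\omega)+\hat r'r/k+16\omega\hat r_jr_j.$$
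Let $s_{j\omega}(r)$ be the value of the last expression at $\hat r=r$, and define
$$g^{j\omega}(r):=\frac{r/k+16\omega r_je^j}{s_{j\omega}(r)}\in\mathbb R^k.$$
By (5),
$$G_a(\theta(r))[\theta(r+\delta)]=16\omega\big(r_j(1+\delta'g^{j\omega})^2-r_j-\delta_j\big).$$
Since $16\omega\pi_\omega=22/61$ for both values of $\omega$, summing gives (8) with
$$\Phi=\sum_{j,\omega}r_jg^{j\omega}-1_k,\qquad M=\sum_{j,\omega}r_j\,g^{j\omega}(g^{j\omega})'.$$

On the line $r=t1_k$, direct substitution gives
$$\Phi(t1_k)=\left(\frac{3t^2}{1+3t^2}+\frac{t^2}{3+t^2}-1\right)1_k.$$
Hence $\Phi(1_k)=0$ and $\partial\Phi(1_k)1_k=\frac341_k$.

At $r=1_k$ we have $g^{j\omega}=\alpha_\omega1_k/k+\beta_\omega e^j$, where
$$(\alpha_\omega,\beta_\omega)=\left(\tfrac1{60},\tfrac{11}{15}\right)\ \text{for }\omega=\tfrac{11}4,\qquad(\alpha_\omega,\beta_\omega)=\left(\tfrac{11}{60},\tfrac1{15}\right)\ \text{for }\omega=\tfrac1{44}.$$
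So $M(1_k)$ has eigenvalue $\sum_\omega(\alpha_\omega+\beta_\omega)^2=5/8$ on $1_k$, and eigenvalue $\sum_\omega\beta_\omega^2=122/225$ on its complement.

Finally,
$$\Phi_i=\sum_\omega\Big(\frac{r_i}k\sum_j\frac{r_j}{s_{j\omega}}+\frac{16\omega r_i^2}{s_{i\omega}}\Big)-1.$$
At $1_k$, in a direction $\delta\perp1_k$, the derivative of $s_{j\omega}$ is $32\omega\delta_j$, and that of the inner sum is zero. Therefore
$$\partial\Phi(1_k)\delta=\sum_\omega(\alpha_\omega+2\beta_\omega-2\beta_\omega^2)\,\delta=\tfrac{161}{225}\,\delta.$$
The eigenvalues of $J$ are thus $1-\frac{3/4}{5/8}=-\frac15$ and $1-\frac{161}{122}=-\frac{39}{122}$. ∎

*Proof of Thm. 1.* In this proof constants may depend on $r_0$. Let $I:=[r_0,1.1]$, and recall that $d^1=[1\ \ {-4}]'$. For $\theta=\theta(r)$ with $r\in I$, the left-hand side of (6) takes the values $2/5$, $4r/5$ and $(4r-2)/5$. Thus Lemma 1 applies on $I$ for small $\sigma$. Also, $\Sigma=\Sigma_0+O(\sigma^2)$, where $\Sigma_0$ is a fixed positive multiple of $d^1(d^1)'$. In particular, $\mathrm{SNR}\ge c\sigma^{-2}$.

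We first study the pair $(G_0(\theta(r)),\Sigma_0)$. Put $\tau_1:=r-1/2$ and $\tau_2:=-\Phi(r)/M(r)$. With $P:=(1+3r^2)(3+r^2)$, the formulas in the proof of Lemma 2 give
$$\Phi=-\frac{3(1-r^4)}P,\qquad M=\frac{r^3(6P+64)}{P^2}.$$
Hence $\tau_2=(1-r)\chi(r)$, where
$$\chi(r):=3\big(1+r^{-1}+r^{-2}+r^{-3}\big)\,\frac P{6P+64}.$$
The sum in parentheses decreases with $r$, and the fraction increases. Evaluating each at the appropriate endpoint gives $\chi<7/4$ on $[0.8,1]$ and $\chi<4/3$ on $[1,1.1]$. On $[1,1.1]$ we also have $r-1\le\tau_1/6$, so $|\tau_2|\le2\tau_1/9$ there. It follows that $\tau_1+2\tau_2>0$ throughout $I$.

By (8), $G_0(\theta(r))[v]$ is a positive multiple of $\tau_1(\tau_1+2\tau_2)$, and so is positive. As $v$ spans the kernel of $\Sigma_0$, we have $G_0(\theta(r))+\lambda\Sigma_0\succ0$ on $I$ for a large constant $\lambda$. The ratio $G_0[h]/\Sigma_0[h]$ at $h=\theta(r+\delta)$ is a positive multiple of
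$$\frac{\delta^2-2\tau_2\delta}{(\delta+\tau_1)^2}=1-\frac{2(\tau_1+\tau_2)}{\delta+\tau_1}+\frac{\tau_1(\tau_1+2\tau_2)}{(\delta+\tau_1)^2}.$$
This is a strictly convex quadratic in $1/(\delta+\tau_1)$. Minimizing it gives
$$F_0(r):=\mathcal R(G_0(\theta(r)),\Sigma_0)=r+\frac{\tau_1\tau_2}{\tau_1+\tau_2}.\tag{13}$$

Write $\delta:=F_0(r)-r$, and consider three cases.

- If $r\le0.8$, then $0<\delta<\tau_1\le0.3<2(1-r)$, and $F_0(r)<1.1$.
- If $r=1-y$ with $0<y\le0.2$, then $0<\delta\le7y/(4+14y)<2y$. Also, $F_0(r)-1\le y(3-14y)/4<0.1$.
- If $1<r\le1.1$, then $0<-\delta\le\frac97|\tau_2|\le\frac{12}7(r-1)$. In particular, $F_0(r)>0.9$.

Thus $F_0$ maps $I$ into its interior, and $|F_0(r)-1|<|r-1|$ for $r\ne1$. Moreover, $F_0(1)=1$, and the derivative of $F_0$ at $1$ is $1-\chi(1)=-1/5$.

By Lemma 1 and the smoothness of $\mathcal R$, the IRAS map satisfies $F=F_0+O(\sigma^2)$ in $C^1(I)$. For small $\sigma$ it therefore maps $I$ into itself. It is a contraction of a fixed small interval around $1$, with fixed point $1+O(\sigma^2)$. Outside this interval, $|F(r)-1|\le|r-1|-c$ by compactness. So every orbit in $I$ enters the interval and converges. ∎

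*Proof of Thm. 2.* Let $\Delta:=2\kappa\sigma L$. For $\rho_0$ small we have $\sigma\le\Delta\le\sqrt\sigma$. Replacing $\rho$ by $\max\{\rho,\Delta\}$ changes $\log(1/\rho)$ by a factor of at most two, so we may assume that $\rho\ge\Delta$. Put
$$\ell:=\lceil\log\Delta/\log\rho\rceil,\qquad B:=\Delta^{-1/\ell},\qquad N:=\lfloor\varepsilon B\rfloor,$$
where $\varepsilon=\varepsilon(n)$ is a small constant, fixed before $\rho_0$. Then $\rho^{-1/2}\le B\le\rho^{-1}$.

*The centers.* Behrend's construction [7] gives a set $A\subseteq\{1,\dots,N\}$ with $|A|\ge Ne^{-C\sqrt{\log N}}$ in which the average of $n$ elements belongs to $A$ only if they are all equal. We recall it. Let $s:=\lceil\sqrt{\log N}\rceil$ and $D:=\lfloor N^{1/s}/n\rfloor$. Consider the integers with $s$ digits in base $nD$, all in $\{0,\dots,D-1\}$. Keep those with the most frequent sum of squared digits, and add $1$ to each. At least $D^{s-2}/s$ integers remain. Adding $n$ of the original integers produces no carries, so the claim follows from the strict convexity of the Euclidean ball.

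Define
$$\mathcal T:=\Big\{\sum_{l=1}^\ell t^{(l)}B^{-l}\ \Big|\ t^{(l)}\in A\Big\}\subseteq[0,2\varepsilon].$$
Comparing the first differing digits shows that $\mathcal T$ has $|A|^\ell$ points, at mutual distances at least $\Delta/2$. Let
$$q:=\begin{bmatrix}-1/2&n\sqrt k&-\sqrt k&\cdots&-\sqrt k\end{bmatrix}'.$$
Then $q\in H$ and $(w_iq_i)_{i=1}^n=(-1,n,-1,\dots,-1)$. Hence
$$\sum_{i=1}^nw_iq_i(t_i-t_0)=nt_2-\sum_{0\le i\le n,\ i\ne2}t_i.\tag{14}$$

For each of the $2k$ types $b$, fix a point $o^b\in H$ with $\|o^b\|\le1/4$. We require that these points affinely span $H$, and that
$$\sum_{i=1}^nw_i(o_i^{b_i}-o_i^{b_0})\ne0\quad\text{unless }b_0=\dots=b_n.\tag{15}$$
A generic choice works. Indeed, if some $b\ne b_0$ occurs among the $b_i$, the coefficient vector of $o^b$ in (15) is $w$ with some entries (not all) set to zero. This vector is not a multiple of $v$, so it defines a nonzero functional on $H$.

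The cells are the pairs $(b,t)$, with $b=(j,\omega)$ and $t\in\mathcal T$. Such a cell has center $o^b+tq$, matrix (7), and probability $\pi_\omega/(k|A|^\ell)\ge\Delta/(122k)\ge\sigma^2$. For small $\varepsilon$ the centers have norm at most $1/2$.

*Separation.* Let $\theta=\theta(r)$ with $\|r-1_k\|\le\rho$, so that $\|\theta-w\|\le1/B$. Take cells $(b_i,t_i)$, $i=0,\dots,n$, not all the same. If their types are not all equal, then by (15) the left-hand side of (6) is at least $c-C(\varepsilon+\rho)\ge c/2$.

If the types are equal, it is $|\sum_i\theta_iq_i(t_i-t_0)|$. Let $l$ be the first position where the digits of $t_0,\dots,t_n$ are not all equal. With $w$ in place of $\theta$, this position contributes a nonzero integer multiple of $B^{-l}$, by (14) and the choice of $A$. Replacing $w$ by $\theta$, and adding the later positions, changes the sum by at most $CNB^{-l-1}\le C\varepsilon B^{-l}$. For small $\varepsilon$, the absolute value is therefore at least $B^{-l}/2\ge\Delta/2=\kappa\sigma L$. We conclude that Lemma 1 applies on the whole ball $\|r-1_k\|\le\rho$.

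*The bounds in (9).* The mean of $x^0$ given its type $b$ is $o^b$ plus a vector independent of $b$. These means affinely span $H$ and have fixed probabilities. Hence $\operatorname{cov}(x)[h]\ge c\|h\|^2$ for $h\in H$, as the conditioning has an exponentially small effect. This gives $\mathrm{SNR}\ge c\sigma^{-2}$, and also $\Sigma[w]\ge c_1$ for some $c_1=c_1(n)>0$.

Within one type, the $i$th coordinates of the centers are at least $|q_i|\Delta/2\ge\sigma$ apart. Each cell contributes to the PDF of $z_i^0$ a Gaussian with standard deviation in $[\sigma,C\sigma]$. The conditioning at most doubles this PDF. Thus
$$K(z)\le\frac C{\sigma|A|^\ell}\le CL\,\frac{B^\ell}{|A|^\ell}.\tag{16}$$
We have $|A|\ge Be^{-C\sqrt{\log B}}$, and
$$\ell\sqrt{\log B}=\frac{\log(1/\Delta)}{\sqrt{\log B}}\le\frac{\sqrt2\,L^2}{\sqrt{\log(1/\rho)}}.$$
Also $CL\le e^{CL}$ and $L\le L^2/\sqrt{\log(1/\rho)}$. This proves (9).

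*Contraction.* The matrix $\Sigma$ lies in the compact set
$$\mathcal S:=\{\Sigma\succeq0\mid\|\Sigma\|\le2,\ \Sigma[w]\ge c_1\}.$$
By Lemma 2, $G_0(w)\succeq0$, and its kernel is spanned by $w$. Thus, for every $\Sigma\in\mathcal S$, we have $G_0(w)+\Sigma\succ0$, and $\Sigma[h]/(G_0(w)+\Sigma)[h]\le1$ with equality only on the line of $w$. So $\mathcal R$, with $\lambda=1$, is defined and has bounded first and second derivatives on a fixed neighborhood of $\{G_0(w)\}\times\mathcal S$.

Let $F_0(r):=\mathcal R(G_0(\theta(r)),\Sigma)$, so that $F_0(1_k)=1_k$. By (8), the step $\delta=F_0(r)-r$ satisfies the first-order condition
$$2\Phi(r)+2M(r)\delta=\big(2\Phi(r)'\delta+M(r)[\delta]\big)\,\nabla_\delta\log\Sigma[\theta(r+\delta)].$$
The right-hand side is $O(\|r-1_k\|^2)$. Hence $\partial F_0(1_k)=J$ for every $\Sigma\in\mathcal S$, and $\|J\|<1/3$ by Lemma 2.

Lemma 1 now shows that the IRAS map satisfies $\|F(1_k)-1_k\|\le C\sigma^2\le\rho/2$, and that
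$$\|\partial F(r)\|\le\tfrac13+C\rho+C\sigma^2\le\tfrac12\qquad\text{for }\|r-1_k\|\le\rho,$$
provided that $\rho_0$ is small. So $F$ maps this ball into itself and contracts it by a factor $1/2$. Its fixed point is within $2\|F(1_k)-1_k\|$ of $1_k$, and this completes the proof. ∎

*Proof of Lemma 3.* A *corner* is a triple $(i,j)$, $(i+l,j)$, $(i,j+l)$ with $l\ne0$. By [10, Thm. 1.1], if $\Gamma$ is a finite abelian group, then a subset of $\Gamma\times\Gamma$ with no corner has at most $|\Gamma|^2\exp(-c(\log|\Gamma|)^{1/600})$ elements, with $c>0$ absolute. Apply this to $\Gamma=\mathbb Z/2N\mathbb Z$. For $N=\lceil\exp(C\log^{600}K)\rceil$, it follows that every subset of $\{1,\dots,N\}^2$ of density at least $1/(36K)$ contains a corner in the integers.

We now average as in [11]. Draw $s\in[-3,3]$ and $t\in(0,1/(2N))$ uniformly and independently, and let
$$Z:=\{(i,j)\in\{1,\dots,N\}^2\mid s+(\beta i-\alpha j)t\in E\}.$$
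Since $|(\beta i-\alpha j)t|\le1$, the expected density of $Z$ is $|E|/6\ge1/(18K)$. So with probability at least $1/(36K)$, the set $Z$ has density at least $1/(36K)$ and contains a corner.

There are at most $2N^3$ corners. A given corner with step $l$ lies in $Z$ with probability at most
$$\frac{2N}6\int_0^{1/(2N)}\psi(lt)\,dt\le\frac N3\int\psi.$$
The union bound yields $\int\psi\ge1/(24KN^4)$. ∎

*Proof of Thm. 3.* Let $u:=[-v_2\ \ v_1]'$, and write $x=Xu$, with $|X|\le1$ and $V:=\operatorname{var}(X)$. Normalize $\theta=\theta^{i-1}$ so that $\|\theta\|=1$ and $\phi:=\theta'u=\sin\angle(\theta,v)$. Assume that $\nu\phi\ge\Lambda\sigma$.

Let $f_0,f_1,f_2$ be the PDFs of $\theta'z/\phi$, $z_1/u_1$ and $z_2/u_2$. Each is the PDF of $X$ plus independent Gaussian noise. The standard deviations of the noise are $\tau_0=\sigma/\phi$, $\tau_1=\sigma/|u_1|$ and $\tau_2=\sigma/|u_2|$, all in $[\sigma,1]$.

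Let $Y:=X+\sigma\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $X$. Comparing Gaussian kernels shows that the PDF of $Y$ is at most $(\tau_1/\sigma)f_1\le K$. Hence $V+\sigma^2\ge1/(12K^2)$. Since $\sigma\le1/\Lambda$, we get $V\ge1/(16K^2)$.

For each $j\in\{0,1,2\}$, split $[-1,1]$ into at most $3/\tau_j$ intervals of length at most $\tau_j$. Call an interval *heavy* if it contains $X$ with probability at least $\tau_j/27$. The other intervals have total probability at most $1/9$. As $\Pr(|\xi|\le1)>2/3$, with probability at least $1/3$ we have $|\xi|\le1$ and $X$ lies in a heavy interval of each of the three partitions. In this event $Y$ is within $2\tau_j$ of every point of the $j$th interval, so
$$f_j(Y)\ge c_0:=\frac{e^{-2}}{27\sqrt{2\pi}},\qquad j=0,1,2.$$
The set $E:=\{s\in[-2,2]\mid\min_jf_j(s)\ge c_0\}$ therefore has $|E|\ge1/(3K)$.

Let $\alpha:=\theta_1u_1$ and $\beta:=\theta_2u_2$, so $\alpha+\beta=\phi$. Introduce coordinates $(s,t)$ by
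$$\tilde z_1=u_1(s+\beta t),\qquad\tilde z_2=u_2(s-\alpha t).$$
Then $\theta'\tilde z=\phi s$ and $v'\tilde z=-v_1v_2\phi t$. By (2), the PDF of $(s,t)$ is
$$\frac{f_0(s)\,f_1(s+\beta t)\,f_2(s-\alpha t)}{f_{\bar z}^\theta(\phi s)}.$$
The entries of $\bar z$ are independent and $\max_j|\theta_j|\ge1/\sqrt2$, so $f_{\bar z}^\theta\le\sqrt2K$. Thus the PDF of $t$ is at least $c_0^3\psi(t)/(\sqrt2K)$, with $\psi$ as in Lemma 3.

Since $0\le\psi\le4$, we have $\int(t-t_0)^2\psi(t)\,dt\ge(\int\psi)^3/192$ for every $t_0$. Lemma 3 now gives
$$\tilde\Sigma(\theta)[v]\ge\frac{c\,\nu^2\phi^2}K\Big(\int\psi\Big)^3\ge256K^2\sigma^2,$$
if the constant in $\Lambda$ is large enough. As $\Sigma[v]=\sigma^2$, the minimal value $\lambda$ in (3) satisfies
$$\lambda\le\frac{\sigma^2}{\tilde\Sigma(\theta)[v]}\le\frac1{256K^2}\le\frac V{16}.$$

In (10) we have $\|y\|^2\le u_1^2+u_2^2=1$, so $\tilde\Sigma(\theta)[u]\le\operatorname{tr}\tilde\Sigma(\theta)\le2+2\sigma^2\le4$. Write the normalized minimizer as $\theta^i=h_vv+h_uu$. Then
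$$\begin{aligned}Vh_u^2+\sigma^2&=\lambda\tilde\Sigma(\theta)[\theta^i]\\&\le2\lambda\tilde\Sigma(\theta)[v]+2\lambda h_u^2\,\tilde\Sigma(\theta)[u]\\&\le2\sigma^2+Vh_u^2/2.\end{aligned}$$
Hence $h_u^2\le2\sigma^2/V=2/\mathrm{SNR}$, which is the first assertion. It also gives $|h_u|\le6K\sigma<\Lambda\sigma/\nu$. So two consecutive iterates cannot both have $\sin\angle(\cdot,v)\ge\Lambda\sigma/\nu$, and neither can an equilibrium. ∎

*Proof of Corollary 1.* For the lower bound, apply Thm. 2 with $\rho=\sigma=\exp(-(\log K)^2/C^2)$, where $C$ is the constant in (9). For the upper bound, apply Thm. 3 with $\nu=4/17$. An equilibrium at an angle of at least $10^\circ$ forces $\mathrm{SNR}\le\sigma^{-2}\le C\Lambda^2$.

For the last assertion, let $N$ be large, and repeat the proof of Thm. 2 with $n=2$, $\ell=1$ and $B=N/\varepsilon$. Choose $\sigma$ so that $\Delta=1/B$, put $\rho=\Delta$, and let $A$ be a progression-free set of size $R_3(N)$. By (16),
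$$S\big(C\sqrt{\log N}\;N/R_3(N)\big)\ge cN^2.$$
The assumed bound on $S$ then gives $\sqrt{\log N}\,N/R_3(N)\ge\exp(\Omega(\log^{1/p}N))$. The factor $\sqrt{\log N}$ can be absorbed in the exponent, and this completes the proof. ∎
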